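\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Vbar}{\overline V}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large Which Smoothers Keep a Heteroscedastic Empirical Bayes Estimator Minimax?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The group-linear estimator of Weinstein, Ma, Brown and Zhang learns a shrinkage location and a shrinkage factor by averaging within bins of similar variances, and it is exactly minimax. We ask which smoothers can take the place of the bins. For kernel smoothers the tail of the kernel $K$ decides. If $K(t)/K(t+1)$ is bounded, the estimator is minimax for small shrinkage constants and large bandwidths. Otherwise, as for Gaussian and compactly supported kernels, every shrinkage constant gives a maximum risk that exceeds the minimax risk by a fixed factor. For the moving window with the natural constant, this factor tends to exactly $5/4$. In contrast, smoothing by the resolvent of a graph Laplacian retains the James--Stein range of constants for arbitrary variances. With replicated observations, resolvents are the only invertible smoothers that preserve minimaxity over a natural class of shrinkage functions. One explicit resolvent rule is minimax and approaches the linear oracle at rate $n^{-4/5}$, under conditions in which bins cannot improve on $n^{-2/3}$.
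\end{abstract}

\section{Introduction}

Consider independent observations
\begin{equation}\label{eq:model}
X_i\sim N(\theta_i,V_i),\qquad 1\le i\le n,
\end{equation}
labeled so that the known variances satisfy $0<V_1\le\dots\le V_n$. An estimator $\htheta$ has risk $\risk(\theta)=n^{-1}\E_\theta\|\htheta-\theta\|^2$. It is minimax if $\risk(\theta)\le\Vbar=n^{-1}\sum_iV_i$ for all $\theta\in\mathbb R^n$, that is, if it is never worse than $X$.

Empirical Bayes rules for \eqref{eq:model} need not have this property, and classical minimax rules may shrink too little; see \citet{tan}. \citet{wmbz} reconciled the two aims. They allow the best linear rule to depend on the variance, and estimate it by a James--Stein rule within each of several bins of variances. Their estimator is thus a regressogram plugged into an oracle. In nonparametric regression one would normally replace a regressogram by a moving window or a kernel smoother. The question of this paper is whether minimaxity survives that replacement.

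It has long been known that the shrinkage \emph{location} can be smoothed. \citet{stein} and \citet{lihwang} shrink toward a linear smoother with one global factor, and \citet{iw} shrink toward a cross-fitted regression with one factor per fold. Both constructions dominate $X$ when the variances are equal. The difficulty lies in smoothing the shrinkage \emph{factor}. \citet{chen} and \citet{ghosh} let both location and scale vary nonparametrically and prove regret bounds; the latter note that they give up the exact dominance of the group-linear estimator. Factors computed from overlapping windows are also standard in image and wavelet denoising \citep{lee,caisilverman}. We know of no earlier result that determines when a smoothed plug-in rule of this kind is minimax.

One might expect any failure to fade as the window grows, since a large window resembles a large bin. It does not. Within a bin, a coordinate that is hurt by shrinkage is paid for by the others, which are shrunk by the same factor. With overlapping windows, two outliers can switch off shrinkage for all the neighbors of a coordinate while remaining invisible to the coordinate itself. Our results identify the kernels that permit this, give its exact cost for the moving window, and describe the smoothers that rule it out.

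Section~\ref{sec:def} defines the estimators and gives a general risk bound. Section~\ref{sec:kernel} treats kernels, and Section~\ref{sec:res} treats resolvents. All proofs are collected in the appendix.

\section{Smoothed Estimates of the Linear Oracle}\label{sec:def}

Suppose for motivation that, before sorting, the triples $(X_i,\theta_i,V_i)$ are independent copies of $(Y,\xi,A)$, with $Y\mid(\xi,A)\sim N(\xi,A)$. The oracle of \citet{wmbz} is $Y-b^*(A)\{Y-a^*(A)\}$, where
\[
a^*(v)=\E(Y\mid A=v),\qquad \frac1{b^*(v)}=\frac{\Var(Y\mid A=v)}{v},
\]
and its risk is $r^*=\E[A\{1-b^*(A)\}]$. Both $a^*$ and $1/b^*$ are regression functions. We estimate the first by smoothing the observations and the second by smoothing squared residuals, as in \citet{fanyao}.

Call $\psi:[0,\infty)\to(0,1]$ a \emph{shrinkage function with constants $(c,p)$} if it is Lipschitz and nonincreasing, $t\psi(t)\le c$, and $t|\psi'(t)|\le p\psi(t)$ almost everywhere. The main example is the positive-part James--Stein function $\psi_c(t)=\min(1,c/t)$, for which $p=1$.

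\begin{definition}[Smooth-linear estimator]\label{def:sl}
Let $H$ and $W$ be $n\times n$ matrices that do not depend on $X$, with $W$ stochastic (nonnegative, with unit row sums). For a shrinkage function $\psi$, set
\begin{equation}\label{eq:sl}
R=(I-H)X,\qquad T_i=\sum_jW_{ij}\frac{R_j^2}{V_j},\qquad \htheta_i=X_i-\psi(T_i)R_i .
\end{equation}
\end{definition}

On a bin $B$, the group-linear estimator is \eqref{eq:sl} with $H_{ij}=1/|B|$, $W_{ij}=V_j/\sum_{l\in B}V_l$ and $\psi=\psi_c$. To imitate the oracle one needs $c$ close to $1$. The influence of a single observation on the two smoothers is measured by
\[
\omega=\max_iW_{ii},\qquad \eta=\max_{i,j}|H_{ji}|(V_i/V_j)^{1/2}.
\]
We also put $\phi(t)=\min\{\|\psi'\|_\infty,\ p\psi(t)/t\}$. This is a continuous nonincreasing bound for $|\psi'|$, and it equals $\psi_c^2/c$ when $\psi=\psi_c$.

\begin{lemma}\label{lem:risk}
Let $\kappa\ge1$. Suppose that for $f=\psi^2$ and for $f=\phi$,
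\begin{equation}\label{eq:key}
\sum_ia_if(t_i)\le\kappa\sum_iV_it_if(t_i)\qquad\text{whenever } a\in[0,\infty)^n,\quad t_i=\sum_jW_{ij}\frac{a_j}{V_j}.
\end{equation}
Then, with $c^*=1-\eta-2p\kappa(\omega+\eta)$, the estimator \eqref{eq:sl} satisfies
\begin{equation}\label{eq:bound}
\risk(\theta)\le\Vbar+\frac1n\sum_iV_i\,\E\big\{\kappa T_i\psi(T_i)^2-2c^*\psi(T_i)\big\}.
\end{equation}
In particular, it is minimax if $\kappa c\le2c^*$.
\end{lemma}

\noindent\emph{Remarks:}
\begin{enumerate}
\item Bin averages satisfy \eqref{eq:key} with equality and $\kappa=1$. For one bin and $H=0$ we recover the classical condition $c\le2(1-2V_n/\sum_iV_i)$ \citep{bock,brown}.
\item The location smoother enters only through $\eta$. Any linear smoother with small entries may be used, including the binwise polynomial fits proposed in Section~6 of \citet{wmbz}. The substantive requirement is \eqref{eq:key}, which concerns $W$ alone.
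\end{enumerate}

\section{Kernel Shrinkage Methods}\label{sec:kernel}

A \emph{kernel} is an even function $K\ge0$, nonincreasing on $[0,\infty)$, with $\int\sqrt K<\infty$. We choose units so that $K(0)=1$ and $K(1)>0$. For an integer bandwidth $1\le h\le n$, put
\[
w_j=K(j/h),\qquad u_i=\sum_{j=1}^nw_{i-j},\qquad U_i=\sum_{j=1}^nw_{i-j}V_j .
\]
The \emph{kernel estimator} smooths over the ranks of the variances. It is \eqref{eq:sl} with $H_{ij}=w_{i-j}/u_i$, $W_{ij}=w_{i-j}V_j/U_i$ and $\psi=\psi_c$, so that
\begin{equation}\label{eq:kernel}
\htheta_i=X_i-\min\Big(1,\ \frac{c\sum_jw_{i-j}V_j}{\sum_jw_{i-j}R_j^2}\Big)R_i .
\end{equation}
Define
\[
\Lambda(K)=\sup_{t\ge0}\frac{K(t)}{K(t+1)},
\]
with $\Lambda(K)=\infty$ if $K$ vanishes somewhere.

\begin{theorem}\label{thm:dich}
Fix a kernel $K$ and numbers $0<v_0\le v_1$. The following statements hold uniformly over all variances in $[v_0,v_1]$.
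\begin{enumerate}
\item If $\Lambda(K)<\infty$, there are $c_0>0$ and $h_0$ such that \eqref{eq:kernel} is minimax whenever $0<c\le c_0$ and $h_0\le h\le n$.
\item If $\Lambda(K)=\infty$, then for every $c>0$ there are $\delta>0$, $h_0$ and $M_0$ such that
\[
\sup_\theta\risk(\theta)\ge(1+\delta)\Vbar\qquad\text{whenever } h\ge h_0 \text{ and } n\ge M_0h .
\]
\end{enumerate}
\end{theorem}

The Laplace and logistic kernels fall under the first part. The uniform, Epanechnikov, tricube and Gaussian kernels fall under the second, even when all the variances are equal. For the uniform kernel the excess can be found exactly.

\begin{theorem}\label{thm:54}
Let $K$ be the indicator of $[-1,1]$ and let $c=1$. If $h\to\infty$ and $h/n\to0$, then, uniformly over $v_0\le V_1\le\dots\le V_n\le v_1$,
\[
\sup_\theta\ \risk(\theta)/\Vbar\ \longrightarrow\ \frac54 .
\]
\end{theorem}

\noindent\emph{Remarks:}
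\begin{enumerate}
\item A single coordinate of a $k$-dimensional James--Stein estimator can have risk about $k/4$ times its variance \citep{em}. The lower bound places one such coordinate in each stretch of $2h+2$ indices and removes the gains at all the others. The upper bound says that no arrangement is worse.
\item The filter of \citet{lee} uses the sample variance in the window instead of the mean of the $R_j^2$. The lower bound $5/4$ holds for that version too, as shown after the proof.
\end{enumerate}

A light-tailed kernel can still be used safely if one leaves the plug-in form and smooths a second time, now averaging the factors. This device appears, for other reasons, in the guided filter of \citet{he}.

\begin{proposition}\label{prop:twice}
Let $P$ be a stochastic matrix with $n$ rows and no zero column, for example $P_{ik}=w_{i-k}/u_i$. With $R=(I-H)X$, put
\[
S_k=\frac{\sum_jP_{jk}R_j^2}{\sum_jP_{jk}V_j},\qquad \omega'=\max_{i,k}\frac{P_{ik}V_i}{\sum_jP_{jk}V_j}.
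\]
Then $\htheta_i=X_i-R_i\sum_kP_{ik}\psi_c(S_k)$ is minimax if $0<c\le2(1-2\omega'-3\eta)$.
\end{proposition}

\section{Resolvent Shrinkage Methods}\label{sec:res}

The first part of Theorem~\ref{thm:dich} does not promise the constant $c=1$, and it needs comparable variances. The following smoothers remove both limitations.

\begin{definition}[Resolvent smoother]
Let $\gamma_{ij}\ge0$, $i\ne j$, satisfy $\sum_j\gamma_{ij}=\sum_j\gamma_{ji}$ for each $i$, as symmetric weights do. Let $(Lf)_i=\sum_j\gamma_{ij}(f_i-f_j)$ and $\Sigma=\diag(V_1,\dots,V_n)$. We call $W=(\Sigma+L)^{-1}\Sigma$ a \emph{resolvent}.
\end{definition}

The matrix $\Sigma+L$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative. Since $L\one=0$, $W$ is stochastic. For symmetric weights, $T$ in \eqref{eq:sl} minimizes
\[
\sum_iV_i\Big(T_i-\frac{R_i^2}{V_i}\Big)^2+\sum_{i<j}\gamma_{ij}(T_i-T_j)^2 .
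\]
Bin averages arise in the limit of infinite weights within bins and zero weights between them. If only consecutive indices are linked, $T$ is computed in $O(n)$ steps. With equal weights and variances this is two-sided exponential smoothing, reflected at the ends. Such matrices are the potentials of finite Markov chain theory \citep{dms}, and \citet{feldman} apply them to the observations themselves. Here they act on squared residuals.

\begin{theorem}\label{thm:res}
Let $W$ be a resolvent, with arbitrary variances and arbitrary $H$. Then \eqref{eq:key} holds with $\kappa=1$ for every continuous nonincreasing $f$. Hence \eqref{eq:sl} is minimax whenever $c\le2\{1-\eta-2p(\omega+\eta)\}$. If $c=1-2\omega-3\eta>0$ and $\psi=\psi_c$, then for all $\theta$,
\begin{equation}\label{eq:oracle}
\risk(\theta)\le\frac1n\sum_iV_i\Big(1-\frac{c^2}{\E_\theta T_i}\Big).
\end{equation}
\end{theorem}

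The right side of \eqref{eq:oracle} is a fixed-$\theta$ counterpart of $r^*$, with $\E_\theta T_i$ in the role of $1/b^*(V_i)$.

There is a converse. To separate the effect of $W$ from that of small samples, observe each variance $m$ times: $X_{ik}\sim N(\theta_{ik},V_i)$, independently for $i\le n$ and $k\le m$. Center at the group means and let $W$ pool the groups:
\begin{equation}\label{eq:rep}
R_{ik}=X_{ik}-\overline X_{i\cdot},\qquad T_i=\sum_j\frac{W_{ij}}{mV_j}\sum_kR_{jk}^2,\qquad \htheta_{ik}=X_{ik}-\psi(T_i)R_{ik}.
\end{equation}
For $W=I$ the groups are treated separately, and every shrinkage function with $c<2$ gives a minimax rule once $m$ is large.

\begin{theorem}\label{thm:conv}
Fix $V_1,\dots,V_n$ and an invertible stochastic matrix $W$. The following are equivalent.
\begin{enumerate}
\item For every shrinkage function with $c<2$, the estimator \eqref{eq:rep} is minimax for all sufficiently large $m$.
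\item $W$ is a resolvent.
\end{enumerate}
\end{theorem}

The proof extracts from minimaxity a maximum principle of the kind that classically characterizes potentials \citep{dms}.

Finally we show what smoothing gains. Specify a rule by taking $\psi=\psi_1$ and the following two smoothers.
\begin{itemize}
\item $(HX)_i$ is the value at $i$ of the least squares line through the points $(j,X_j)$, where $j$ runs over a fixed set of $\lceil n^{4/5}\rceil$ consecutive indices containing $i$.
\item $W$ is the resolvent with $\gamma_{i,i+1}=\gamma_{i+1,i}=n^{-2/5}\,i(n-i)$ and all other weights zero. The weights decrease toward the ends in order to avoid boundary bias.
\end{itemize}

\begin{theorem}\label{thm:rate}
For $n\ge n_0(v_0,v_1)$ this rule is minimax for all variances in $[v_0,v_1]$. Suppose further that the data are sorted independent copies of $(Y,\xi,A)$, where $A\in[v_0,v_1]$ has quantile function $Q$. Assume that $\E[\{\xi-a^*(A)\}^4\mid A]$ is bounded and that $a^*\circ Q$ and $1/(b^*\circ Q)$ belong to $C^2[0,1]$. Then
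\[
\frac1n\E\|\htheta-\theta\|^2\le r^*+O(n^{-4/5}).
\]
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}
\item The case $b^*\equiv1$ is nonparametric regression, where $n^{-4/5}$ is the usual optimal rate for two derivatives \citep{stone}. \citet{wmbz} obtain $n^{-2/3}$ in that case under a Lipschitz condition, and convergence without a rate for general $b^*$.
\item Bins cannot exploit the extra smoothness. In example (c) of that paper, $\xi=A$ is uniform on $(0.1,1)$ and $r^*=0$. Every group-linear estimator whose bins depend only on the variances then has risk of order at least $n^{-2/3}$. This is verified at the end of the appendix.
\end{enumerate}

\section{Conclusion and Open Directions}

The minimaxity of the group-linear estimator does not require bins. It follows from inequality \eqref{eq:key}, which bins share with resolvents. The most common kernels lose minimaxity by a fixed factor. We leave two questions open.
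\begin{enumerate}
\item Theorem~\ref{thm:conv} uses the whole class of shrinkage functions. For $\psi_c$ alone, we have not determined the largest safe $c$ for a given kernel with $\Lambda(K)<\infty$.
\item Our weights may depend on the variances and on covariates, but not on $X$. It would be useful to know which data-driven choices of the weights preserve minimaxity.
\end{enumerate}

\section*{Appendix: Proofs}

Throughout, $Z=X-\theta$ and $b_i=\psi(T_i)$.

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Write $\partial_i=\partial/\partial X_i$. Since $\partial_iR_j=1\{i=j\}-H_{ji}$,
\[
|V_i\partial_iT_i|\le2W_{ii}|R_i|+2\eta\sqrt{V_i}\sum_jW_{ij}\frac{|R_j|}{\sqrt{V_j}}\le2\omega|R_i|+2\eta\sqrt{V_iT_i}.
\]
The function $b_iR_i$ is locally Lipschitz with derivatives of polynomial growth, and $|\partial_ib_i|\le\phi(T_i)|\partial_iT_i|$ almost everywhere. Stein's identity and $2|R_i|\sqrt{V_iT_i}\le R_i^2+V_iT_i$ give
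\begin{equation}\label{eq:coord}
\E(\htheta_i-\theta_i)^2-V_i\le\E\Big[b_i^2R_i^2-2(1-\eta)V_ib_i+\phi(T_i)\big\{4\omega R_i^2+2\eta(R_i^2+V_iT_i)\big\}\Big].
\end{equation}
Sum over $i$ and apply \eqref{eq:key} with $a_i=R_i^2$. The first terms add up to at most $\kappa\sum_iV_iT_ib_i^2$. The terms containing $\phi$ add up to at most $4\kappa(\omega+\eta)\sum_iV_iT_i\phi(T_i)$, and $T_i\phi(T_i)\le pb_i$. This proves \eqref{eq:bound}. The last claim follows from $T_ib_i\le c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twice}]
By convexity, $(\htheta_i-\theta_i)^2\le\sum_kP_{ik}\{Z_i-\psi_c(S_k)R_i\}^2$. The calculation leading to \eqref{eq:coord} applies to each square, with $S_k$ and $\omega'$ in place of $T_i$ and $\omega$. Multiply by $P_{ik}$, sum over $i$, and use $\sum_iP_{ik}R_i^2=S_k\sum_iP_{ik}V_i$. The contribution of column $k$ to $n\{\risk(\theta)-\Vbar\}$ is at most
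\[
\{c-2(1-2\omega'-3\eta)\}\ \E\psi_c(S_k)\sum_iP_{ik}V_i\le0 .\qedhere
\]
\end{proof}

In the next three proofs, $C$ denotes positive constants depending only on $K,c,v_0,v_1$. We use repeatedly that $h/C\le u_i,U_i\le Ch$, so that all entries of $H$ and $W$ are at most $C/h$.

\begin{lemma}[Deterministic form of the kernel risk]\label{lem:det}
For $\rho\in\mathbb R^n$ let
\[
\tau_i=1+\frac1{U_i}\sum_jw_{i-j}\rho_j^2,\qquad\beta_i=\psi_c(\tau_i),\qquad F(\rho)=\frac1n\sum_i\big\{V_i(1-\beta_i)^2+\beta_i^2\rho_i^2\big\}.
\]
The estimator \eqref{eq:kernel} satisfies $|\risk(\theta)-F((I-H)\theta)|\le Ch^{-1/2}$ for all $\theta$. The range of $I-H$ is $\{\rho:\sum_iu_i\rho_i=0\}$.
\end{lemma}

\begin{proof}
The matrix $H$ is stochastic and irreducible, so $I-H$ has rank $n-1$. As $u_iH_{ij}$ is symmetric, $u^\top(I-H)=0$. This identifies the range.

Let $B$ consist of at most $h$ consecutive indices. For $i\in B$ we have $\tau_i\ge\sum_{j\in B}\rho_j^2/(Ch)$. Therefore
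\begin{equation}\label{eq:block}
\sum_{i\in B}\rho_i^2/\tau_i\le Ch,\qquad\text{and hence}\qquad\sum_{i=1}^n\rho_i^2/\tau_i\le Cn .
\end{equation}
Since $\beta_i^2\le c/\tau_i$, it follows that $F\le C$.

Now let $\rho=(I-H)\theta$, so that $R=\rho+Z-HZ$, and put $\widetilde T_i=\sum_jw_{i-j}(\rho_j+Z_j)^2/U_i$. Each $(HZ)_j$ is centered normal with variance at most $C/h$. The triangle inequality gives $(T_i^{1/2}-\widetilde T_i^{1/2})^2\le\sum_jW_{ij}(HZ)_j^2/V_j$, whose second moment is at most $C/h^2$. Next,
\[
\widetilde T_i-\tau_i=\frac2{U_i}\sum_jw_{i-j}\rho_jZ_j+\frac1{U_i}\sum_jw_{i-j}(Z_j^2-V_j).
\]
The first term is normal with variance at most $C\tau_i/h$, and the second has fourth moment at most $C/h^2$. Since $|\widetilde T_i^{1/2}-\tau_i^{1/2}|\le|\widetilde T_i-\tau_i|/\tau_i^{1/2}$ and $\tau_i\ge1$, we obtain
\[
\E(T_i^{1/2}-\tau_i^{1/2})^4\le C/h^2 .
\]
For $x\ge0$ and $y>0$ we have $|\psi_c(x^2)-\psi_c(y^2)|\le4|x-y|/y$. Indeed, for $x<y/2$ the right side exceeds $1$, and for $x\ge y/2$ we use $|d\psi_c(s^2)/ds|\le2/s$. By the Cauchy--Schwarz inequality,
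\[
\E(b_i-\beta_i)^2(\rho_i+Z_i)^2\le C(\rho_i^2+1)/(h\tau_i).
\]
Finally,
\[
\htheta_i-\theta_i=\{(1-\beta_i)Z_i-\beta_i\rho_i\}+\{b_i(HZ)_i-(b_i-\beta_i)(\rho_i+Z_i)\}.
\]
Averaged over $i$, the first brace has mean square $F(\rho)$, and by \eqref{eq:block} the second has mean square at most $C/h$. Thus $|\risk^{1/2}-F^{1/2}|\le Ch^{-1/2}$, and $F\le C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
\emph{Part 1.} Here the constants do not depend on $c$. Take $a$ and $t$ as in \eqref{eq:key}. If $|l-i|\le h$, then $w_{l-j}\le\Lambda(K)w_{i-j}$ for all $j$. Hence $t_l\le Ct_i$ and $\psi_c(t_l)\ge\psi_c(t_i)/C$. For each $i$ there are at least $h$ such indices $l$, and for each of them $V_lw_{l-i}/U_l\ge1/(Ch)$. So, for a constant $\kappa\ge1$,
\[
\sum_lV_lt_l\psi_c(t_l)^2=\sum_ia_i\sum_l\frac{V_lw_{l-i}}{U_l}\psi_c(t_l)^2\ge\frac1\kappa\sum_ia_i\psi_c(t_i)^2 .
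\]
As $\phi=\psi_c^2/c$, Lemma~\ref{lem:risk} applies. Since $\omega,\eta\le C/h$, we have $c^*\ge1/2$ for large $h$, and we may take $c_0=1/\kappa$.

\emph{Part 2.} We construct $\rho$ and use
\begin{equation}\label{eq:lower}
n\{F(\rho)-\Vbar\}\ge\sum_i\beta_i^2\rho_i^2-2v_1\sum_i\beta_i .
\end{equation}
Fix $\varepsilon\in(0,1/2]$ and let $h\ge1/\varepsilon$. The constants $C,C_1,C_2$ below do not depend on $\varepsilon$. We first choose $t,\mu,x_0$, independent of $h$, with
\begin{equation}\label{eq:shield}
\mu K(t)\le1,\qquad\mu K(t-\varepsilon)\ge x_0/\varepsilon .
\end{equation}
Put $s=\lceil th\rceil$. We also choose an integer $\ell$ with $s<\ell\le Mh$, where $M$ is independent of $h$.

\textbf{Case i)} $K$ vanishes somewhere. Let $t=\sup\{x:K(x)>0\}+\varepsilon/2$, $x_0=M=t+2$, $\mu=x_0/\{\varepsilon K(t-\varepsilon)\}$ and $\ell=s+1$.

\textbf{Case ii)} $K$ is positive. Choose $x_0\ge2$ with $\int_{x_0-2}^\infty\sqrt K\le\varepsilon$. The ratio $K(t-\varepsilon)/K(t)$ is unbounded, since otherwise telescoping would give $\Lambda(K)<\infty$. It is bounded on bounded sets, so it exceeds $x_0/\varepsilon$ at some $t>x_0$. Let $\mu=1/K(t)$ and $\ell=Mh$, where $M\ge\max(\mu,t+2)$ is an integer.

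Let $N=\lfloor(n-1)/(2\ell)\rfloor$, and call $1+\ell,1+3\ell,\dots,1+(2N-1)\ell$ the \emph{centers}. For $2\le j\le1+2N\ell$, let $d_j\le\ell$ be the distance from $j$ to the nearest center, and call $j$ an \emph{outlier} if $d_j=s$. For these $j$ set
\[
\rho_j^2=h\,1\{d_j=0\}+\mu h\,1\{d_j=s\}+g_j,
\]
where $g_j=0$ in Case i) and $g_j=w_{d_j}^{-1/2}$ in Case ii). Set $\rho_j=0$ for $j>1+2N\ell$. Choosing the signs successively, we can ensure $|\sum_{j\ge2}u_j\rho_j|\le\max_{j\ge2}u_j|\rho_j|$. Define $\rho_1$ by $\sum_ju_j\rho_j=0$. Then $\rho$ is in the range of $I-H$, and $\rho_1^2\le C\max_{j\ge2}\rho_j^2$.

\emph{The centers are shrunk.} We claim that $\tau_i\le C_1$ at each center $i$. In Case i), $\sum_jw_{i-j}\rho_j^2=h$, because $w_s=0$. In Case ii) this sum has four parts.
\begin{itemize}
\item The terms $g_j$ contribute at most $\sum_jw_{i-j}^{1/2}\le Ch$, because $|i-j|\ge d_j$.
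\item The center $i$ and its two outliers contribute at most $3h$, by \eqref{eq:shield}.
\item The other centers and outliers contribute at most $6\mu h\sum_{k\ge1}K(kM)\le C\mu h/M\le Ch$.
\item The index $1$ contributes at most $CK(M)\{\mu h+K(M)^{-1/2}\}\le Ch$.
\end{itemize}
The claim follows, and so $\sum_i\beta_i^2\rho_i^2\ge Nh\,\psi_c(C_1)^2$.

\emph{Little else is shrunk.} We bound $\sum_j\beta_j$ using $\beta_j\le\min(1,c/\tau_j)$.
\begin{itemize}
\item At most $5\varepsilon hN$ indices have $d_j<2\varepsilon h$.
\item At most $2x_0hN$ indices have $2\varepsilon h\le d_j\le x_0h$. Each lies within $(t-\varepsilon)h$ of an outlier, so $\tau_j\ge x_0/(C\varepsilon)$ by \eqref{eq:shield}. Together they contribute at most $C\varepsilon hN$.
\item Indices with $d_j>x_0h$ occur only in Case ii). The $h$ indices next to $j$ on the side of its center have $g\ge w_{d_j-h}^{-1/2}$, so $\beta_j\le Cw_{d_j-h}^{1/2}$. Together they contribute at most $CNh\int_{x_0-2}^\infty\sqrt K\le C\varepsilon hN$.
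\end{itemize}
At most $2\ell$ indices lie outside $[2,1+2N\ell]$. Thus \eqref{eq:lower} gives
\[
n\{F(\rho)-\Vbar\}\ge Nh\{\psi_c(C_1)^2-C_2\varepsilon\}-4v_1\ell .
\]
Choose $\varepsilon$ so that the brace is positive. Since $N\ge n/(2Mh)-1$ and $\ell\le Mh$, the difference $F(\rho)-\Vbar$ exceeds a positive constant once $n/h$ is large. Lemma~\ref{lem:det} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:54}]
By Lemma~\ref{lem:det} it suffices to study $F$. Here $\beta_i=1/\tau_i$.

\emph{Upper bound.} For all $x,y\ge0$,
\begin{equation}\label{eq:54}
\frac x{(1+x)^2}+\frac y{(1+y)^2}+\Big(\frac{x+y}{1+x+y}\Big)^2\le\frac54 .
\end{equation}
To see this, assume $x\le y$. The first term is at most $1/4$. The third is at most $\{2y/(1+2y)\}^2\le y/(1+y)$, and $y/(1+y)^2+y/(1+y)=1-(1+y)^{-2}$.

Let $G_k=(2h+1)^{-1}\sum_{|i-k|\le h}\beta_i^2\rho_i^2$. Then
\[
nF(\rho)=\sum_{k=1}^nV_k(1-\beta_k)^2+\sum_{k=1-h}^{n+h}G_k ,
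\]
and every summand is at most $C$, by \eqref{eq:block}. Fix $\varepsilon\in(0,1)$. Call $k$ \emph{regular} if $2h<k\le n-2h$ and $V_{k+2h}\le(1+\varepsilon)V_{k-2h}$. The nonnegative numbers $\log(V_{k+2h}/V_{k-2h})$ add up to at most $4h\log(v_1/v_0)$, so at most $Ch/\varepsilon$ indices are not regular.

For regular $k$ put
\[
x=\frac1{U_k}\sum_{k-h\le j\le k}\rho_j^2,\qquad y=\frac1{U_k}\sum_{k<j\le k+h}\rho_j^2 .
\]
Then $1-\beta_k=(x+y)/(1+x+y)$. If $k-h\le i\le k$, the window of $i$ contains $[k-h,k]$ and $U_i\le(1+\varepsilon)U_k$. Hence $\beta_i\le(1+\varepsilon)/(1+x)$. In the same way $\beta_i\le(1+\varepsilon)/(1+y)$ for $k<i\le k+h$. As $U_k\le(1+\varepsilon)(2h+1)V_k$, inequality \eqref{eq:54} gives
\[
V_k(1-\beta_k)^2+G_k\le\tfrac54(1+\varepsilon)^3V_k .
\]
Therefore $F(\rho)\le\frac54(1+\varepsilon)^3\Vbar+Ch/(\varepsilon n)$ for every $\rho$, and $\varepsilon$ is arbitrary.

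\emph{Lower bound.} Put $\rho_i=U_i^{1/2}$ at the odd multiples of $h+1$, and $\rho_i=0$ away from the multiples. Put $\rho_i=\lambda$ at all even multiples but one, and choose the remaining value so that $\sum_iu_i\rho_i=0$. For large $n/h$ there are at least two even multiples, so $|\rho_i|\to\infty$ at all of them as $\lambda\to\infty$.

The window of an odd multiple $i$ contains no other multiple. Thus $\beta_i=1/2$ and $\beta_i^2\rho_i^2=U_i/4$. These windows cover all but $O(h+n/h)$ indices. Also, all but $O(h+n/h)$ indices $i$ have an even multiple in their window, and for them $\beta_i\to0$. Hence
\[
\liminf_{\lambda\to\infty}F(\rho)\ge\tfrac14\Vbar+\Vbar-O(h/n+1/h).\qedhere
\]
\end{proof}

For Lee's version, the factor is the minimum of $1$ and the ratio of the mean of the $V_j$ to the sample variance in the window. Take $\theta$ equal to the vector $\rho$ just constructed. If the window of $i$ contains an even multiple, $\htheta_i-X_i$ is bounded and tends to zero as $\lambda\to\infty$, so the coordinate risk tends to $V_i$. At an odd multiple, the factor tends to $1/2$ and $(\htheta_i-\theta_i)^2/U_i\to1/4$ in probability as $h\to\infty$, uniformly in $i$. Fatou's lemma gives the same lower bound.

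\begin{proof}[Proof of Theorem~\ref{thm:res}]
For $a$ and $t$ as in \eqref{eq:key} we have $a=\Sigma t+Lt$. Let $\Phi$ be a primitive of $f$. Since $\Phi$ is concave,
\[
\sum_i(a_i-V_it_i)f(t_i)=\sum_{i,j}\gamma_{ij}(t_i-t_j)f(t_i)\le\sum_{i,j}\gamma_{ij}\{\Phi(t_i)-\Phi(t_j)\}=0,
\]
where the last step uses $\sum_j\gamma_{ij}=\sum_j\gamma_{ji}$. Minimaxity follows from Lemma~\ref{lem:risk}.

For \eqref{eq:oracle}, note that $c^*=c$ and that $\psi_c(T_i)$ minimizes $T_i\beta^2-2c\beta$ over $\beta\in[0,1]$. Moreover $\E R_j^2\ge(1-\eta)^2V_j$, so $\E T_i\ge c$. We may therefore replace $\psi_c(T_i)$ in \eqref{eq:bound} by the constant $c/\E T_i$, which gives \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The rule \eqref{eq:rep} has the form \eqref{eq:sl} in dimension $nm$, with $\omega,\eta\le1/m$. If $W$ is a resolvent, Theorem~\ref{thm:res} applied to the group averages of $a$ shows that \eqref{eq:key} holds with $\kappa=1$. As $c^*\to1$, Lemma~\ref{lem:risk} gives the first statement.

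Conversely, assume the first statement. Given $a_i\ge V_i$, choose means with $\sum_k\theta_{ik}=0$ and $m^{-1}\sum_k\theta_{ik}^2=a_i-V_i$. Let $t=W\Sigma^{-1}a$. As $m\to\infty$, in probability, $m^{-1}\sum_kR_{ik}^2\to a_i$, both $m^{-1}\sum_kZ_{ik}R_{ik}$ and $m^{-1}\sum_kZ_{ik}^2$ tend to $V_i$, and $T_i\to t_i$. Minimaxity and Fatou's lemma imply
\begin{equation}\label{eq:limit}
\sum_i\{\psi(t_i)^2a_i-2V_i\psi(t_i)\}\le0 .
\end{equation}
Define $L=\Sigma(W^{-1}-I)$, so that $L\one=0$, $W=(\Sigma+L)^{-1}\Sigma$ and $a=\Sigma t+Lt$. Fix $f\in\mathbb R^n$ and take $t=3\cdot\one+\varepsilon f$. For small $\varepsilon>0$ we have $t_i>2$, and the corresponding $a$ satisfies $a_i\ge V_i$.

Apply \eqref{eq:limit} to $\psi(x)=\psi_c(x)\min\{1,(3/x)^q\}$, a shrinkage function with constants $(c,q+1)$. As $c\uparrow2$ and $q\to\infty$, $\psi(t_i)\to(2/t_i)1\{f_i\le0\}$. The terms containing $V_i$ cancel, leaving $\sum_{i:f_i\le0}(Lf)_i/t_i^2\le0$. Letting $\varepsilon\downarrow0$,
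\[
\sum_{i:\,f_i\le0}(Lf)_i\le0\qquad\text{for all }f\in\mathbb R^n .
\]
For $i\ne j$, take $f_i=0$ and $f_j=1$, and let the other entries decrease to $0$. This gives $L_{ij}\le0$. Next take $f_j=-1$ and all other entries $0$. This shows that every column sum of $L$ is nonnegative. The entries of $L$ add up to zero, so all column sums vanish. Thus $\gamma_{ij}=-L_{ij}$ are weights of the required kind, and $W$ is a resolvent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $k=\lceil n^{4/5}\rceil$, $\lambda=n^{-2/5}$ and $G=(\Sigma+L)^{-1}$. Constants depend on $v_0,v_1$ and, after the first step, on the population.

\emph{The smoothers.} The entries of the hat matrix of a line fitted at $k$ equally spaced points are at most $4/k$ in absolute value, so $\eta\le C/k$. For any $f$, average $f_i^2\le2f_j^2+2(f_i-f_j)^2$ over $j$ and use the Cauchy--Schwarz inequality along the chain:
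\[
f_i^2\le\frac2n\|f\|^2+2f^\top Lf\sum_{l=1}^{n-1}\frac1{\lambda l(n-l)}\le\frac{C\log n}{\lambda n}\,f^\top(\Sigma+L)f .
\]
As $G_{ii}=\sup_ff_i^2/f^\top(\Sigma+L)f$, we get $\omega\le Cn^{-3/5}\log n$. Theorem~\ref{thm:res} now gives minimaxity for large $n$.

The formula
\begin{equation}\label{eq:L}
(Lf)_i=-\lambda\big\{i(n-i)(f_{i+1}-f_i)-(i-1)(n-i+1)(f_i-f_{i-1})\big\}
\end{equation}
holds at all $i$, because the coefficients of $f_0$ and $f_{n+1}$ vanish. This is the difference operator of the discrete Chebyshev polynomials. It maps $i^l$ to $\lambda l(l+1)i^l$ plus terms of lower degree, so its eigenvalues are $\lambda l(l+1)$, $0\le l<n$. Consequently
\begin{equation}\label{eq:trace}
\sum_iW_{ii}+\sum_{i,j}W_{ij}^2\le C\tr G\le C\sum_{l\ge0}\frac1{v_0+\lambda l(l+1)}\le Cn^{1/5}.
\end{equation}

\emph{Reduction to the errors of the smoothers.} Condition on the variances, so that the pairs $(X_i,\theta_i)$ are independent. Put $a_i=a^*(V_i)$, $\beta_i=b^*(V_i)$, $\sigma_i=1/\beta_i\ge1$, $e=X-a$ and $d=HX-a$. Then $R=e-d$. The oracle error $\zeta_i=Z_i-\beta_ie_i$ satisfies $\E\zeta_i=\E\zeta_ie_i=0$ and $\E\zeta_i^2=V_i(1-\beta_i)$. The variables $e_i,d_i,R_i,\zeta_i$ have bounded fourth moments.

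Let $b_i'$ and $d_i'=d_i-H_{ii}e_i$ be the values of $b_i$ and $d_i$ when $X_i$ is replaced by $a_i$. Then
\[
\htheta_i-\theta_i=\zeta_i+\{(\beta_i-b_i')e_i+b_i'd_i'\}+\Delta_i,\qquad\Delta_i=(b_i'-b_i)R_i+b_i'H_{ii}e_i .
\]
The term in braces is orthogonal to $\zeta_i$, since $(b_i',d_i')$ is independent of $(e_i,\zeta_i)$. The function $\psi_1(t)$ is $1$-Lipschitz in $t$ and $2$-Lipschitz in $\sqrt t$. Changing first $R_i$ and then the other residuals, we find
\[
|b_i-b_i'|\le\min\big\{1,\ CW_{ii}(R_i^2+e_i^2)+C\eta|e_i|\big\}.
\]
So $\E(b_i-b_i')^2$, $\E\Delta_i^2$ and $\E|\Delta_i\zeta_i|$ are all at most $C(W_{ii}+\eta)$. It follows that
\begin{equation}\label{eq:regret}
\E(\htheta_i-\theta_i)^2-\E\zeta_i^2\le C\big\{\E(b_i-\beta_i)^2+\E d_i^2+W_{ii}+\eta\big\}.
\end{equation}
Let $T_i^\circ=\sum_jW_{ij}e_j^2/V_j$, which has mean $(W\sigma)_i$. Since $\beta_i=\psi_1(\sigma_i)$, we have $|b_i-\beta_i|\le2|T_i^{1/2}-(T_i^\circ)^{1/2}|+|T_i^\circ-\sigma_i|$. Hence
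\begin{equation}\label{eq:berr}
\E(b_i-\beta_i)^2\le C\Big\{\max_j\E d_j^2+\sum_jW_{ij}^2+(W\sigma-\sigma)_i^2\Big\}.
\end{equation}

\emph{Bias.} Represent $V_i=Q(\pi_i)$, where $\pi_i$ are uniform order statistics, and let $D=\max_i|\pi_i-i/n|$. Then $a_i=a^*(Q(i/n))+O(D)$ and $\sigma_i=s_i+O(D)$, with $s_i=1/b^*(Q(i/n))$. Because $H$ reproduces linear sequences,
\[
\E d_j^2\le C\{k^{-1}+(k/n)^4+D^2\}.
\]
The first and second differences of $s$ are $O(n^{-1})$ and $O(n^{-2})$, and the two coefficients in \eqref{eq:L} differ by at most $n$. Thus $\|Ls\|_\infty\le C\lambda$. From $W-I=-W\Sigma^{-1}L$ we get $\|W\sigma-\sigma\|_\infty\le C(\lambda+D)$.

Insert these bounds in \eqref{eq:regret} and \eqref{eq:berr}, average over $i$, and use \eqref{eq:trace}. The conditional excess risk is at most $C(n^{-4/5}+D^2)$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E D^2\le C/n$, which completes the proof.
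\end{proof}

\begin{proof}[Proof of the second remark after Theorem~\ref{thm:rate}]
Condition on the variances, and count unbinned observations as bins of size one. In a bin of size $k$, let $X^\circ$ and $\theta^\circ$ be the centered vectors, and put $S=\|\theta^\circ\|^2\le k$. The estimate is $\overline X\one$ plus a multiple of $X^\circ$. Its loss is therefore at least
\[
k\overline Z^2+S\,\|Z^\perp\|^2/\|X^\circ\|^2,
\]
where $Z^\perp$ is the component of $Z$ orthogonal to $\one$ and $\theta^\circ$. The first term has mean at least $0.1$. For $k\ge3$, $\|Z^\perp\|^2$ is stochastically larger than $0.1\chi^2_{k-2}$ and $\E\|X^\circ\|^2\le2k$. The ratio therefore exceeds a positive constant with probability at least $1/2$. So every bin has expected loss at least $(1+S)/C$; for $k\le2$ the first term suffices.

If there are more than $n^{1/3}$ bins, then $\sum(1+S)\ge n^{1/3}$. Otherwise, on the event $D\le n^{-2/5}$ and for large $n$, at most half of the $\theta_i=V_i$ lie within $n^{-1/3}/10$ of some bin mean. Then $\sum S\ge n^{1/3}/200$. This event has probability tending to one, and dividing by $n$ gives the claim.
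\end{proof}

\end{document}
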